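# Limits of Particle Reweighting in Discrete MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The states visited by a Markov chain can be weighted by their frequencies (MCMC) or by their target probabilities (OPAD). Rejected proposals can also be kept as particles (OPAD+). Each change is known to reduce the Kullback–Leibler (KL) divergence from a discrete target.

We bound how much these changes can gain. For every irreducible chain, every initial distribution and every $0<\alpha<1$, if OPAD has expected divergence at most $(A/N)^\alpha$ at all run lengths $N$, then so does MCMC, up to a factor depending only on $\alpha$. This fails at $\alpha=1$. For Metropolis–Hastings with $d$ neighbours per state, OPAD+ improves such a guarantee by at most a factor of order $d^{1/(1-\alpha)}$ in the number of iterations, and we construct targets that attain this factor. We also show that, for all lazy stationary chains, the OPAD error curve determines the total variation error of MCMC at every run length, up to universal constants. No bound involves a mixing time.

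## 1 Introduction

Afshar, Francis and Cripps (2025) prove that the KL-optimal weights on a fixed set of particles are proportional to the target probabilities. They call the resulting approximation OPAD, or OPAD+ when rejected proposals are included. Their experiments show gains over MCMC of up to three orders of magnitude, but their theory only orders the three methods. The same weights appear in Saeedi et al. (2017). In Bayesian variable selection they have been compared with frequencies by Clyde and Ghosh (2012) and García-Donato and Martínez-Beneito (2013).

We consider the converse problem:
*If MCMC has a given error, how much smaller can the error be after any reweighting of its accepted and rejected states?*

For KL rates $N^{-\alpha}$ with $\alpha<1$, the answer is as follows:
*Reweighting the accepted states saves at most a constant factor in iterations. Adding the rejected states saves at most a factor of order $d^{1/(1-\alpha)}$, and can save that much.*

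OPAD needs to visit each state only once, whereas MCMC needs accurate visit counts. The closest earlier comparison of these tasks is the blanket time conjecture of Winkler and Zuckerman (1996), proved by Ding, Lee and Peres (2012). For a finite reversible chain, the expected time until all frequencies exceed a fixed fraction of their limits is comparable to the expected time to visit every state. That theorem controls all states simultaneously, but only at run lengths that cover the space. We control the average error at all run lengths, on countable spaces and without reversibility.

For the total variation error of frequency weights, Berend and Kontorovich (2013) give nearly matching bounds under independent sampling. Kontorovich and Weiss (2014) and Paulin (2015) give upper bounds for Markov chains in terms of the target and a mixing parameter. Theorem 2 determines both this error and the KL error up to universal constants, for each individual stationary chain in a class that includes all lazy chains and all single-flip Metropolis samplers on two or more sites.

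## 2 Convergence Rates of Reweighted Chains

Let $\pi$ be a positive probability distribution on a countable set $\mathcal X$. Let $X_1,X_2,\dots$ be an irreducible Markov chain with kernel $K$ and stationary distribution $\pi$. The law of $X_1$ is arbitrary unless stated otherwise. Let $P_N^{\rm MC}$ be the empirical distribution of $X_1,\dots,X_N$, and let $S_N$ be its support.

Among distributions supported on a set $S$, the conditional distribution $\pi(\cdot\mid S)$ has the smallest KL divergence from $\pi$, namely $-\log\pi(S)$ (Afshar et al., 2025, Theorem 1). It also has the smallest total variation distance, $1-\pi(S)$. Thus the expected errors of OPAD are
$$D_N=\mathbb E[-\log\pi(S_N)],\qquad M_N=\mathbb E[1-\pi(S_N)],$$
and no reweighting does better. The expected errors of MCMC are
$$D_N^{\rm MC}=\mathbb E\,D_{\rm KL}(P_N^{\rm MC}\,\|\,\pi),\qquad V_N=\mathbb E\,\|P_N^{\rm MC}-\pi\|_{\rm TV}.$$
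We have $M_N\le D_N\le D_N^{\rm MC}$. Throughout, $c,C$ are positive universal constants and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change between occurrences.

**Definition.** For real $n\ge1$, let $\zeta$ be independent of the chain, with $\mathbb P(\zeta\ge t)=(1-1/n)^{t-1}$ for $t\ge1$. Put
$$h_y=\mathbb P(y\in S_\zeta),\qquad \nu_y=\mathbb P(X_\zeta=y).$$
The *stationary coverage* $q_y=q_y(n)$ is the value of $h_y$ when $X_1\sim\pi$. A bar denotes averaging over this run length, as in $\bar M(n)=\mathbb E M_\zeta$ and $\bar D(n)=\mathbb E D_\zeta$.

Write $s=1/n$ and $G_y=\sum_{k\ge0}(1-s)^kK^k(y,y)$. Splitting at the first visit to $y$ gives $\nu_y=sh_yG_y$. For the stationary chain this reads $\pi(y)=sq_yG_y$. Hence $\nu_yq_y=\pi(y)h_y$, and since $\sum_y\nu_y=1$,
$$\bar M(n)=\sum_y\pi(y)(1-h_y)=\sum_y\nu_y(1-q_y)=\sum_y\pi(y)h_y\frac{1-q_y}{q_y}.\tag{1}$$
This is a discounted form of the random target lemma (Aldous and Fill, 2002, Chapter 2). Since $1-q_y\le(1-h_y)+h_y(1-q_y)$, it implies
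$$\sum_y\pi(y)(1-q_y(n))\le2\bar M(n).\tag{2}$$

Equation (1) expresses an OPAD error as an average of $1-q_y$. The next proposition bounds the MCMC error by the same average of $-\log q_y$.

**Proposition 1 (Frequencies and coverage).** *For every $N\ge1$, taking $n=N$,*
$$D_N^{\rm MC}\le44\sum_y\nu_y\log(1/q_y).$$

The proof is in Appendix A.

**Theorem 1 (Main Theorem).** *The following hold for every chain and initial distribution.*

1. *For all $0<\beta\le1$ and $N\ge1$,*
$$D_N^{\rm MC}\le\frac C\beta\sum_{j\ge0}2^{j\beta}\,\bar D(2^jN).\tag{3}$$
2. *Let $0<\alpha<1$. If $D_N\le(A/N)^\alpha$ for all $N\ge1$, then $D_N^{\rm MC}\le C_\alpha(A/N)^\alpha$ for all $N\ge1$.*

*Proof.* Take $n=N$ and put $W=\pi(S_\zeta)$. The kernel $R=s\sum_{k\ge0}(1-s)^kK^k$ preserves $\pi$. By the strong Markov property and the lack of memory of $\zeta$,
$$\mathbb E[W\mathbf 1\{X_\zeta=z\}]=\sum_y\pi(y)h_yR(y,z)\le\pi(z).$$
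The inequality $\log x\le x-1$ gives
$$\beta\log(1/q_{X_\zeta})\le-\log W+Wq_{X_\zeta}^{-\beta}-1.$$
Taking expectations,
$$\beta\sum_y\nu_y\log(1/q_y)\le\bar D(N)+\sum_y\pi(y)(q_y^{-\beta}-1).\tag{4}$$

If $q_y>1/2$, then $q_y^{-\beta}-1\le2(1-q_y)$. By (2), these states contribute at most $4\bar M(N)$ to the last sum.

Now suppose $2^{-j-2}<q_y(N)\le2^{-j-1}$ for some $j\ge0$. The ratio $q_y(n)/n=\pi(y)/G_y$ is nonincreasing in $n$, so $q_y(2^jN)\le1/2$. By (2), these states have mass at most $4\bar M(2^jN)$. They therefore contribute at most $16\cdot2^{j\beta}\bar M(2^jN)$. Since $\bar M\le\bar D$, Proposition 1 and (4) prove (3).

For part 2, the bound $\mathbb P(\zeta=t)\le1/n$ gives
$$\mathbb E\,\zeta^{-\alpha}\le n^{-\alpha}+\frac1n\sum_{t\le n}t^{-\alpha}\le C_\alpha n^{-\alpha}.\tag{5}$$
Thus $\bar D(n)\le C_\alpha(A/n)^\alpha$. Apply (3) with $\beta=\alpha/2$. $\square$

## 3 MCMC and OPAD

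Theorem 1 compares guarantees that hold at all run lengths. At a single run length, the comparison is governed by two averages of the past OPAD errors:
$$\Phi_N=\frac1N\sum_{t=1}^NM_t,\qquad \Psi_N=\frac1{\sqrt N}\sum_{t=1}^N\frac{M_t}{\sqrt t}.$$

A lower bound on the MCMC error must exclude deterministic cycles, whose frequencies can be exact. We call a chain *admissible* if either

- it is lazy, meaning $K(y,y)\ge1/2$ for all $y$, or
- it is reversible and $K(y,z)+K(z,y)\le1$ for all $y\ne z$.

The second case includes independent sampling and single-flip Metropolis on two or more sites.

**Theorem 2.** *Let $N\ge1$.*

1. *For every chain and initial distribution, $V_N\le C\Psi_N$. If $\mathcal X$ is finite, then also $D_N^{\rm MC}\le44\log(e/\min_y\pi(y))\,\Phi_N$.*
2. *If the chain is admissible and $X_1\sim\pi$, then $D_N^{\rm MC}\ge c\Phi_N$, and*
$$V_N\asymp\Psi_N,\qquad D_N^{\rm MC}\asymp\sum_y\pi(y)\log\frac1{q_y(N)},$$
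*where $\asymp$ means equality up to universal factors.*

Thus OPAD can gain a large factor in total variation only when its current error $M_N$ is far below the average $\Psi_N$ of its own past errors. For admissible stationary chains this condition is also sufficient.

The proof compares visit counts at pairs of states, an idea used for blanket times by Kahn et al. (2000). Put $\ell_y=P_N^{\rm MC}(y)/\pi(y)$ and $\varphi(x)=x\log x-x+1$, so that
$$V_N=\tfrac12\sum_y\pi(y)\,\mathbb E|\ell_y-1|,\qquad D_N^{\rm MC}=\sum_y\pi(y)\,\mathbb E\varphi(\ell_y).$$
For $y\ne z$, let $\gamma_{yz}$ be $\pi(y)$ times the probability that the chain started at $y$ reaches $z$ before returning to $y$.

**Proposition 2 (Pairs of states).** *Let $X_1\sim\pi$, $y\ne z$ and $\epsilon_{yz}=\min\{1,(N\gamma_{yz})^{-1/2}\}$. Then $\mathbb E|\ell_y-\ell_z|\le3\epsilon_{yz}$. If the chain is admissible, then*
$$\mathbb E|\ell_y-1|+\mathbb E|\ell_z-1|\ge c\,\epsilon_{yz},\qquad \mathbb E\varphi(\ell_y)+\mathbb E\varphi(\ell_z)\ge c\,\epsilon_{yz}^2.$$

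The proof is in Appendix B. We also use a standard *excursion bound*. Excursions from a state $z$ are i.i.d. with mean length $1/\pi(z)$, by Kac's formula. If each has some property with probability $p$, then Wald's identity shows that the first such excursion ends after $1/(p\,\pi(z))$ transitions on average.

*Proof of Theorem 2.* Let $\tau_y=\min\{t\ge0:X_{t+1}=y\}$, and draw $Y\sim\pi$ independently of the chain. Then $M_t=\mathbb P(\tau_Y\ge t)$, so
$$\Phi_N=\mathbb E\min\{1,\tau_Y/N\},\qquad \tfrac12\Psi_N\le\mathbb E\min\{1,\sqrt{\tau_Y/N}\}\le\Psi_N.\tag{6}$$
Also,
$$\bar M(n)=\mathbb E[1-(1-1/n)^{\tau_Y}]\le\mathbb E\min\{1,\tau_Y/n\}.\tag{7}$$

*Part 1.* We have $q_y\ge\pi(y)$ and $\log(1/q_y)\le(1-q_y)\log(e/q_y)$. The KL bound follows from Proposition 1, (1) and (7).

Let $H_y$ be the least $n\in\{1,2,4,\dots\}$ with $q_y(n)\ge3/4$. It exists because $q_y(n)$ increases to 1. Fix $y\ne z$ and take $n=\max\{H_y,H_z\}$. Since $q(1)=\pi$, we have $n\ge2$.

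With probability at least $1/2$, the stationary chain visits both states by time $\zeta$. In that case, at some time $t\le\zeta$ it is at one of them and reaches the other before returning. Since $\gamma_{yz}=\gamma_{zy}$ (Appendix B), a union bound over $t$ gives $1/2\le2n\gamma_{yz}$. Therefore
$$1/\gamma_{yz}\le4\max\{H_y,H_z\}.$$

Let $V_N^\pi$ be the value of $V_N$ for the stationary chain. Since $\sum_z\pi(z)\ell_z=1$, Proposition 2 gives
$$
\begin{aligned}
V_N^\pi&\le\frac32\sum_{y\ne z}\pi(y)\pi(z)\epsilon_{yz}
\le C\sum_{y:H_y\ge2}\pi(y)\min\{1,\sqrt{H_y/N}\}\\
&\le C\sum_{j\ge0:\,2^j\le N}\sqrt{2^j/N}\;\pi\{y:H_y>2^j\}.
\end{aligned}
$$
By (2) and (7), $\pi\{y:H_y>2^j\}\le8\,\mathbb E\min\{1,\tau_Y/2^j\}$, where $\tau_Y$ refers to the original initial distribution. Summing the geometric series on either side of $2^j=\tau_Y$ and using (6), we obtain $V_N^\pi\le C\Psi_N$.

Finally, $X_{\tau_Y+1}=Y$, so $X_{\tau_Y+1},\dots,X_{\tau_Y+N}$ is a stationary run. This is the naive stopping rule of Lovász and Winkler (1998). The empirical distribution of that run is within $\min\{1,\tau_Y/N\}$ of $P_N^{\rm MC}$ in total variation. Hence $V_N\le V_N^\pi+\Phi_N\le C\Psi_N$.

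*Part 2.* By the excursion bound, the mean of $\tau_z$ given $X_1=y$ is at most $1/\gamma_{yz}$. Jensen's inequality and (6) give
$$\tfrac12\Psi_N\le\sum_{y\ne z}\pi(y)\pi(z)\epsilon_{yz},\qquad \Phi_N\le\sum_{y\ne z}\pi(y)\pi(z)\epsilon_{yz}^2.$$
By Proposition 2, these sums are at most $CV_N$ and $CD_N^{\rm MC}$, respectively.

Take $n=N$. We have $\mathbb E\ell_y=1$, and $\mathbb P(\ell_y>0)\le eq_y$ because $(1-1/N)^{N-1}\ge1/e$. Jensen's inequality on $\{\ell_y>0\}$, together with $\varphi\ge0$, gives $\mathbb E\varphi(\ell_y)\ge(\log(1/q_y)-1)_+$. Since $\min\{1,\log(1/q)\}\le2(1-q)$,
$$\sum_y\pi(y)\log(1/q_y)\le D_N^{\rm MC}+2\bar M(N)\le D_N^{\rm MC}+2\Phi_N\le CD_N^{\rm MC}.$$
The reverse inequality is Proposition 1, since $\nu=\pi$. $\square$

### 3.1 OPAD+

Suppose now that the chain is Metropolis–Hastings with proposal kernel $Q$. We say that it has *degree $d$* if, for $x\ne y$,
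$$Q(x,y)>0\quad\Longrightarrow\quad Q(y,x)\ge1/d.$$
Applying this twice shows that each state can propose at most $d$ other states. Single-flip Metropolis on $d$ sites has degree $d$.

Let $S_N^+$ consist of $X_1$ and the proposals for $X_2,\dots,X_N$. Define $D_N^+$ and $M_N^+$ using $S_N^+$ in place of $S_N$.

**Theorem 3.** *Let $0<\alpha<1$.*

1. *Consider a chain of degree $d$ with any initial distribution. If $A\ge1$ and $D_N^+\le(A/N)^\alpha$ for all $N\ge1$, then*
$$D_N^{\rm MC}\le C_\alpha\left(\frac{d^{1/(1-\alpha)}A}{N}\right)^{\alpha}\quad\text{for all }N\ge1.$$
2. *For every integer $d\ge3$, there is a chain of degree $d$ with $D_N^+\le C_\alpha N^{-\alpha}$ for all $N\ge1$, while*
$$D_N^{\rm MC}\ge D_N\ge c_\alpha\left(\frac{d^{1/(1-\alpha)}}{N}\right)^{\alpha}\quad\text{for infinitely many }N.$$

*Proof.* Part 2 is proved in Section 4.1. We prove part 1 in three steps.

*Step 1: the delay between proposal and acceptance.* Let $T_y^+$ and $T_y$ be the first times $t$ at which $y$ belongs to $S_t^+$ and $S_t$, respectively. If $T_y^+<T_y$, then at time $T_y^+$ the chain has just rejected $y$ and remains at some $z\ne y$. The acceptance probability was below 1, so
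$$\pi(z)K(z,y)=\pi(y)Q(y,z)\ge\pi(y)/d.$$
Summing over rejected states, and separately applying the excursion bound, gives
$$\pi(S_t^+)\le(d+1)\pi(S_t),\qquad \mathbb E[T_y-T_y^+\mid\mathcal F_{T_y^+}]\le\frac d{\pi(y)}.\tag{8}$$
Here $\mathcal F_t$ records the states and proposals up to time $t$. Since $\mathbb P(\zeta=t)\le1/n$, every stopping time $\sigma$ satisfies
$$\pi(y)\,\mathbb P(T_y^+\le\sigma,\ T_y^+\le\zeta<T_y)\le\frac dn\,\mathbb P(T_y^+\le\sigma).\tag{9}$$
Define $F(v)=\sum_y\min\{\pi(y),v\}$. Taking $\sigma=\infty$ yields
$$\bar M(n)\le\bar M^+(n)+F(d/n).\tag{10}$$

*Step 2: a recursion for the tail of the target.* Let $0<v\le d$ and $n=d/v$. Call $y$ *heavy* if $\pi(y)>v$, and *light* otherwise. There are at most $F(v)/v$ heavy states, so together they can propose at most $nF(v)$ new states.

The expected number of times $t\le\zeta$ at which $X_t$ is light equals $n\sum_{y\text{ light}}\nu_y$. Since $\nu_y=\pi(y)h_y+\nu_y(1-q_y)$, equations (1) and (10) give
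$$\sum_{y\text{ light}}\nu_y\le F(v)+\bar M(n)\le2F(v)+\bar M^+(n).$$
Each such time produces at most one new proposal. Therefore
$$\mathbb E|S_\zeta^+|\le1+3nF(v)+n\bar M^+(n).$$

Every finite set $S$ satisfies $F(u)\le1-\pi(S)+u|S|$. Apply this with $S=S_\zeta^+$ and $u=v/b$, where $b=(6d)^{1/(1-\alpha)}$. Then $un=d/b\le1$ and $3d/b=\tfrac12b^{-\alpha}$, so
$$F(v/b)\le2\bar M^+(n)+\frac1n+\frac{3d}bF(v)\le C_\alpha(Av/d)^\alpha+\tfrac12b^{-\alpha}F(v).$$
The last step uses (5) and $A\ge1$. The resulting inequality also holds for $v>d$, because $F\le1$. Iterating it, and using $F\le1$ to discard the remainder, gives
$$F(u)\le2C_\alpha(Abu/d)^\alpha\qquad\text{for all }u>0.$$
By (10),
$$\bar M(n)\le C_\alpha\big(d^{1/(1-\alpha)}A/n\big)^\alpha\qquad\text{for all }n\ge1.\tag{11}$$

*Step 3: from missing mass to KL divergence.* Put $W=\pi(S_\zeta)$. When $W\ge1/2$, we have $-\log W\le2(1-W)$. Otherwise we use the first bound in (8). This gives
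$$\bar D(n)\le2\bar M(n)+\bar D^+(n)+\log(d+1)\,\mathbb P(W<1/2).\tag{12}$$

We claim that $\mathbb P(W<1/2)\le C_\alpha(dA/n)^\alpha$. This is trivial for $n<d$. For $n\ge d$, let $\sigma$ be the smaller of $\lceil n/d\rceil$ and the first $t$ with $\pi(S_t^+)\ge3/4$. Markov's inequality gives
$$\mathbb E\sigma\le1+\sum_{1\le t<n/d}4M_t^+\le C_\alpha A^\alpha(n/d)^{1-\alpha}.$$
If $W<1/2$, at least one of the following occurs:

- $\sigma=\lceil n/d\rceil$. This has probability at most $d\,\mathbb E\sigma/n$.
- $\zeta<\sigma$. This has probability at most $\mathbb E\sigma/n$.
- $\sigma\le\zeta$ and $\pi(S_\sigma^+\setminus S_\zeta)>1/4$. By (9) and $|S_\sigma^+|\le\sigma$, this has probability at most $4d\,\mathbb E\sigma/n$.

This proves the claim. Since $d^\alpha\log(d+1)\le C_\alpha d^{\alpha/(1-\alpha)}$, equations (5) and (12) show that (11) also holds with $\bar D$ in place of $\bar M$. Apply (3) with $\beta=\alpha/2$. $\square$

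In total variation, accuracy at a single run length already constrains MCMC.

**Corollary 1.** *For every initial distribution and all $k,N\ge1$, we have $V_N\le C(M_k+\sqrt{k/N})$. For a chain of degree $d$,*
$$V_N\le C\big(M_k^++\sqrt{dk/N}\big).$$

*Proof.* In (6), split according to whether $Y\in S_k$, and apply Theorem 2. For the second bound, split according to whether $Y\in S_k^+$. By (8) and $|S_k^+|\le k$, we have $\mathbb E[\tau_Y\mathbf 1\{Y\in S_k^+\}]\le k+dk$. Jensen's inequality finishes the proof. $\square$

## 4 Examples

### 4.1 A Tree on Which OPAD+ Attains the Bound

We prove part 2 of Theorem 3. Let $\mathcal X$ be the infinite rooted tree in which every vertex has $d-1$ children. Each neighbour is proposed with probability $1/d$, and the root also proposes itself with probability $1/d$. The chain starts at the root.

Give each vertex at depth $j$ the score $x_j$, where
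$$x_0=1,\qquad (d-1)^jx_j=(x_{j-1}/d)^\alpha\quad(j\ge1).$$
The ratios $a_j=x_j/x_{j-1}$ satisfy $a_1\le1/2$ and $a_{j+1}=a_j^\alpha/(d-1)$. Hence
$$a_j\le\tfrac12,\qquad a_j\longrightarrow(d-1)^{-1/(1-\alpha)}.\tag{13}$$

Put $\lambda_j=d/x_j$, so that $\lambda_j\ge2\lambda_{j-1}$. Level $j\ge1$ has total score $\lambda_{j-1}^{-\alpha}\le2^{-j\alpha}$. The normalizing constant therefore satisfies $1\le Z\le(1-2^{-\alpha})^{-1}$.

*Upper bound for OPAD+.* By the excursion bound, moving from a vertex at depth $i-1$ to a specified child takes at most $Z\lambda_i$ transitions on average. Proposing that child takes at most $Z\lambda_{i-1}$. A given vertex at depth $j$ is thus proposed after at most
$$Z\sum_{i=1}^{j-1}\lambda_i+Z\lambda_{j-1}\le3Z\lambda_{j-1}$$
transitions on average. Markov's inequality and the geometric growth of $\lambda_j$ give
$$M_N^+\le3\sum_{j\ge0}\lambda_j^{-\alpha}\min\{1,\lambda_j/N\}\le C_\alpha N^{-\alpha}.$$
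The root is always a particle, so $\pi(S_N^+)\ge1/Z$. Hence $D_N^+\le ZM_N^+\le C_\alpha N^{-\alpha}$.

*Lower bound for OPAD.* Let $y$ have depth $j\ge1$ and parent $z$. Since $\pi$ is stationary, $\mathbb P(X_t=z)\le\pi(z)/\pi(\text{root})=x_{j-1}$. The first visit to $y$ must come from $z$, and $K(z,y)=a_j/d$. Therefore $\mathbb P(y\in S_N)\le N/\lambda_j$.

At $N=\lfloor\lambda_j/2\rfloor$, at least half of level $j$ is unvisited in expectation, so
$$D_N\ge M_N\ge\frac{\lambda_{j-1}^{-\alpha}}{2Z}=\frac{(a_j\lambda_j)^{-\alpha}}{2Z}\ge\frac{(3a_jN)^{-\alpha}}{2Z}.$$
By (13), this is at least $c_\alpha(d^{1/(1-\alpha)}/N)^\alpha$ for all large $j$. $\square$

### 4.2 Rates of $1/N$ and Faster

Part 2 of Theorem 1 does not extend to $\alpha=1$. Sample independently from $\pi(j)=2^{-j}$, $j\ge1$. Then
$$M_N=\sum_j2^{-j}(1-2^{-j})^N=O(1/N).$$
Splitting according to whether state 1 has been seen gives $D_N\le2M_N+3\cdot2^{-N}\log2=O(1/N)$.

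On the other hand,
$$D_N^{\rm MC}\ge\sum_j\mathbb E\Big(\sqrt{P_N^{\rm MC}(j)}-\sqrt{\pi(j)}\Big)^2.$$
By the Berry–Esseen theorem, each $j$ with $N2^{-j}$ above a universal constant contributes at least $c/N$. Thus $D_N^{\rm MC}\ge c(\log N)/N$ for large $N$.

For $\alpha>1$, independent fair coin flips suffice. They give $D_N=2^{1-N}\log2$, whereas Pinsker's inequality gives $D_N^{\rm MC}\ge1/(2N)$.

## 5 Conclusion

A Markov chain that finds most of the target mass quickly must also produce accurate frequencies soon afterwards. For KL guarantees of order $N^{-\alpha}$ with $\alpha<1$, no reweighting improves the exponent. Accepted states give at most a constant speed-up, and the largest speed-up from rejected states has order $d^{1/(1-\alpha)}$.

The growing gap in the experiments of Afshar et al. (2025) is consistent with these limits. On a finite space, $M_N$ eventually decays exponentially. Theorem 2 ties the MCMC errors to averages of the entire past curve, which decay only as $1/N$ and $1/\sqrt N$.

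Our bounds count iterations and use the Markov property of the particle sequence. They do not cover Sequential Monte Carlo, or samplers that are Markov only after auxiliary variables are included.

## A Proof of Proposition 1

Let $s=1/N$. Let $L_y$ count the visits to $y$ by time $N$, and put
$$u_y=L_y/G_y,\qquad \rho_y=h_y(1-q_y)/q_y.$$
Fix $y$ and omit the subscript. Since $(1-s)^k\ge1/e$ for $k<N$,
$$\mathbb EL\le ehG,\qquad \mathbb EL^2\le2\,\mathbb EL\sum_{k<N}K^k(y,y)\le2e^2hG^2.\tag{14}$$

We first bound $\mathbb E(u-1)^2$. Let $\xi_i$ be the time between the $i$th and $(i+1)$st visits to $y$, and set
$$\eta_i=1-(1-s)^{\xi_i},\qquad \delta_i=s\xi_i-\eta_i\ge0.$$
The renewal equation $G=1+G\,\mathbb E(1-s)^{\xi_i}$ gives $\mathbb E\eta_i=1/G$. Kac's formula gives $s\,\mathbb E\xi_i=s/\pi(y)=1/(qG)$. Hence $\mathbb E\delta_i=(1-q)/(qG)$.

We also have
$$(\eta_i-s)^2\le2\delta_i.\tag{15}$$
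Both sides vanish when $\xi_i=1$. Increasing $\xi_i$ by one increases $\eta_i$ by at most $s$. The left side then increases by at most $2s\eta_i$, and the right side by exactly $2s\eta_i$.

The event $\{L\ge i\}$ is determined by $\tau_y,\xi_1,\dots,\xi_{i-1}$, and $L\le N$, so Wald's identities apply. With $U=\sum_{i\le L}\eta_i$ and $\Delta=\sum_{i\le L}\delta_i$, they combine with (14) and (15) to give
$$\mathbb E\Delta\le e\rho,\qquad \mathbb E(U-u)^2=\mathbb EL\cdot\operatorname{Var}(\eta_1)\le2e\rho.\tag{16}$$

There are two cases.

- If $U>1$, then $L\ge1$ and $\sum_{i<L}\xi_i\le N-1$. Hence $U-1\le\eta_L-s$, and (15) gives $(U-1)^2\le2\Delta$.
- If $U\le1$, use $\tau_y+\sum_{i\le L}\xi_i\ge N$. This gives $(1-U)^2\le1-U\le\min\{1,s\tau_y\}+\Delta$.

Moreover, $\mathbb E\min\{1,s\tau_y\}\le2\,\mathbb E[1-(1-s)^{\tau_y}]=2(1-h)$. Thus $\mathbb E(U-1)^2\le2(1-h)+2e\rho$, and (16) yields
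$$\mathbb E(u-1)^2\le4(1-h)+8e\rho.$$
Summing over $y$ and using (1),
$$\sum_y\pi(y)\,\mathbb E(u_y-1)^2\le26\,\bar M(N).\tag{17}$$

Now $P_N^{\rm MC}(y)=\pi(y)u_y/q_y$. Since $u\log u\le u(u-1)$,
$$\frac uq\log\frac uq\le\frac uq\log\frac1q+(u-1)^2+(u-1)+\frac{1-q}{q}u^2.$$
Multiply by $\pi(y)$ and sum. The third term has nonpositive sum, because $\sum_y\pi(y)u_y=\sum_yq_yL_y/N\le1$. Taking expectations and using (1), (14) and (17),
$$D_N^{\rm MC}\le e\sum_y\nu_y\log(1/q_y)+(26+2e^2)\bar M(N).$$
By (1), $\bar M(N)\le\sum_y\nu_y\log(1/q_y)$. Finally, $e+26+2e^2<44$. $\square$

## B Proof of Proposition 2

Let $p$ be the probability of reaching $z$ from $y$ before returning to $y$. Define $r$ in the same way with $y$ and $z$ exchanged. Let $g(x)$ be the probability of hitting $y$ before $z$ from $x$, with $g(y)=1$ and $g(z)=0$. Then
$$g-Kg=p\mathbf 1_y-r\mathbf 1_z.$$
Integrating against $\pi$ gives $\pi(y)p=\pi(z)r$, so $\gamma_{yz}=\gamma_{zy}=:\gamma$. Put $m=N\gamma$. With $L_y$ as in Appendix A, we have $m\ell_y=pL_y$ and $m\ell_z=rL_z$.

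**Upper bound.** We have
$$m(\ell_y-\ell_z)=g(X_1)-g(X_{N+1})+\sum_{t=1}^N\big(g(X_{t+1})-Kg(X_t)\big).$$
The summands are martingale differences, each with variance
$$\pi(g^2)-\pi((Kg)^2)\le2\pi\big(g(g-Kg)\big)=2\gamma.$$
Since also $\mathbb E\ell_y=\mathbb E\ell_z=1$,
$$\mathbb E|\ell_y-\ell_z|\le\min\{2,(1+\sqrt{2m})/m\}\le3\epsilon_{yz}.$$

**Admissibility implies $p+r\le3/2$.** For a lazy chain, $p,r\le1/2$. For a reversible chain, the Dirichlet principle states that
$$\gamma\le\tfrac12\sum_{x,x'}\pi(x)K(x,x')(f(x)-f(x'))^2$$
for every bounded $f$ with $f(y)=1$ and $f(z)=0$. Take $f=\theta:=\pi(y)/(\pi(y)+\pi(z))$ at all other states. With $J=\pi(y)K(y,z)$, this gives
$$\gamma\le J+(\pi(y)-J)(1-\theta)^2+(\pi(z)-J)\theta^2=\frac{\pi(y)\pi(z)}{\pi(y)+\pi(z)}+2J\theta(1-\theta).$$
Multiplying by $1/\pi(y)+1/\pi(z)$ yields
$$p+r\le1+2\theta(1-\theta)\big(K(y,z)+K(z,y)\big)\le3/2.$$

**Lower bounds.** Let $B_i$ count the visits to $z$ between the $i$th and $(i+1)$st visits to $y$. These variables are i.i.d. Each is zero with probability $1-p$, and is otherwise geometric on $\{1,2,\dots\}$ with mean $1/r$. Hence
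$$\mathbb E[rB_i]=p,\qquad \operatorname{Var}(rB_i)=p(2-p-r)\ge p/2,\qquad \mathbb E|rB_i-p|^3\le7p.$$

First suppose $m\ge m_0$, where $m_0$ is a large universal constant. Put $k=\lceil(m-\sqrt m)/p\rceil-1$. The sum $r(B_1+\dots+B_k)$ has mean $kp\ge m-\sqrt m-1$ and standard deviation at least $\sqrt m/2$. Thus $m+\sqrt m$ is at most six standard deviations above its mean.

The Berry–Esseen error for this sum is at most $C/\sqrt{kp}\le C/\sqrt m$. For $m_0$ large enough, therefore,
$$\mathbb P\big(r(B_1+\dots+B_k)>m+\sqrt m\big)\ge c.$$

On this event, if $\ell_y\ge1-m^{-1/2}$, then $L_y\ge k+1$. All $k$ excursions are then complete by time $N$, which forces $\ell_z>1+m^{-1/2}$. Consequently
$$\mathbb P\big(\max\{|\ell_y-1|,|\ell_z-1|\}>m^{-1/2}\big)\ge c.$$
Since $\varphi(x)\ge1/(3m)$ whenever $|x-1|\ge m^{-1/2}$, both lower bounds follow.

If $m<m_0$, replace $N$ by $jN$, where $j=\lceil m_0/m\rceil$. Then $m_0\le jm\le2m_0$, so both sums of expectations are at least a universal constant at run length $jN$. The normalized counts at that length are averages over $j$ stationary blocks of length $N$. By convexity of $|x-1|$ and $\varphi$, the sums of expectations at length $N$ are at least as large. $\square$
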